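# GLOBAL MINIMIZERS OF NONCONVEX EDGE-PRESERVING LEAST SQUARES: THE EXACT STABILITY THRESHOLD UNDER GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many nonconvex regularization terms, the minimizers of regularized least squares are known to be smooth near almost all data. This does not say how large a perturbation they tolerate when the number $p$ of pixels is large. We determine that size for the global minimizer. The observation matrix and the noise are Gaussian, and the number of measurements is proportional to $p$ and large enough for a restricted injectivity property. The regularization applies a potential $\phi$ to local differences, where $\phi$ is flat at infinity and $t^2/2+\phi(t)$ is not convex. The matrix is kept fixed, and the data, whose norm is of order $\sqrt p$, receive a white Gaussian perturbation of total norm $s$, no larger than the noise. We prove that the mean square change per pixel tends to zero in probability if and only if $s\to0$. A perturbation of bounded norm can thus move the minimizer by a distance of order $\sqrt p$. The cause is that images at such a distance from each other come within a bounded amount of the minimum value.

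**Key words.** stability analysis, regularized least squares, nonconvex analysis, edge-preserving reconstruction, random measurements, chaos

## 1. Introduction

A signal or an image $x\in\mathbb R^p$ is commonly recovered from data $y\in\mathbb R^q$ by minimizing

$$\mathcal E(x,y):=\tfrac12\|Lx-y\|^2+\Phi(x),\qquad \Phi(x):=\sum_k\phi(\|G_kx\|).\tag{1}$$

Here $L$ models the measuring device, and the linear operators $G_k$ compute differences between nearby pixels. Sharp edges call for potentials $\phi$ that flatten out at infinity. Standard choices are listed below, with $\alpha,\beta>0$.

| Potential | $\phi(t)$, $t\ge0$ | $t^2/2+\phi(t)$ is nonconvex |
|---|---|---|
| Potts | $\beta\,1_{t>0}$ | always |
| Truncated quadratic | $\beta\min\{\alpha t^2,1\}$ | always |
| Power, $\alpha<1$ | $\beta t^\alpha$ | always |
| Concave | $\beta\alpha t/(1+\alpha t)$ | if $2\beta\alpha^2>1$ |
| Lorentzian | $\beta\alpha t^2/(1+\alpha t^2)$ | if $\beta\alpha>2$ |
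| Gaussian | $\beta(1-e^{-\alpha t^2})$ | if $4\beta\alpha>e^{3/2}$ |

Durand and Nikolova [11] asked whether the minimizers of (1) are stable under variations of $y$. They took $L$ injective and a class of potentials that are smooth away from the origin. They proved that, outside a closed negligible set of data, every local minimizer is strict and extends to a smooth function of $y$. Global minimizers are treated in [12]. Later work gave generic smoothness for semi-algebraic problems [10], almost sure uniqueness [9], and Lipschitz stability for convex regularization [3, 19].

For nonconvex $\Phi$, the stability obtained in this way holds on a neighborhood of unspecified size. To reconstruct an image one needs to know whether a small change in each datum causes a small change in a typical pixel. We answer this question for Gaussian $L$, under the assumptions H1–H4 below. The global minimizer is stable in this sense exactly when the random change in each datum is $o(p^{-1/2})$ (Corollary 4.2). Well above that scale, no function of the unperturbed data approximates the new minimizer (Theorem 4.1). The result covers the potentials of the table in the ranges shown, isotropic and anisotropic differences, and some underdetermined problems.

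Breiman [5] argued heuristically that subset selection is unstable. For separable penalties, replica calculations predict a glassy phase [1, 2, 18]. The closest rigorous results known to us concern spin glasses [7, 8]. In [8], the ground state moves macroscopically when a fixed proportion of the randomness in the couplings is renewed, and distant states come within a small multiple of the dimension of the optimal energy. Here the couplings $L^TL$ do not change, the perturbation and the energy gap are bounded independently of $p$, and $\Phi$ need not be separable.

The proof does not compute the limit of the minimum value. It shows that a well-isolated minimizer would attain Gordon's lower bound [14], familiar from the convex theory [21], and that this bound cannot be attained. The first part uses the cavity method [16], removing both columns and rows as in [13]. The second uses Guerra's interpolation [15] and Toninelli's perturbation of it [22]. Other improvements of Gordon's bound are due to Stojnic [20].

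## 2. Motivation and definitions

The pixels form a set of $p$ points of $\mathbb Z^d$. We fix $d$, $\phi$ and a number $C_0>1$. The letters $c,C$ denote positive constants that depend only on these and on parameters declared fixed. Throughout, $p$ is large.

**H1.** *The entries of $L$ are independent $N(0,1/q)$, and $y=Lx^\circ+w$, where $w\sim N(0,\sigma^2I)$ is independent of $L$. The image $x^\circ$ is deterministic with $\|x^\circ\|_\infty\le C_0$. Both $\sigma$ and $q/p$ lie in $[1/C_0,C_0]$.*

**H2.** *The function $\phi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and lower semicontinuous, and $\phi(t+1)-\phi(t)\to0$ as $t\to\infty$. Each $G_k$ has norm at most $C_0$ and involves only the pixels of a nonempty set $I_k$ of diameter at most $C_0$. Each pixel lies in at most $C_0$ of the sets $I_k$.*

Injectivity of $L$ is replaced by a weaker condition. For a subset $D$ of the unit sphere, let $\omega(D):=\mathbb E\sup_{u\in D}\langle g,u\rangle$ be its Gaussian width. Here and below, $g$ is a standard Gaussian vector. Put

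$$\mathcal T:=\{z:\Phi(x^\circ+z)\le\Phi(x^\circ)+3\sigma^2q\},\qquad \mathcal C:=\{az+a'z':z,z'\in\mathcal T,\ a,a'\in\mathbb R\}.$$

**H3.** *The set of unit vectors of $\mathcal C$ has Gaussian width at most $(1-1/C_0)\sqrt q$.*

EXAMPLE 1. If $p\le(1-1/C_0)^2q$, then H3 holds for every $\Phi$.

EXAMPLE 2. Take the Potts potential and the differences along the $N$ edges of a rectangular grid. If $x^\circ$ has $n^\circ$ nonzero differences, an element of $\mathcal C$ has at most $n=\lceil4n^\circ+6\sigma^2q/\beta\rceil$ of them. So $\mathcal C$ lies in $\binom Nn$ subspaces of dimension at most $n+1$, and the width is $O(\sqrt{n\log(N/n)})$ for $n\le N/2$. Thus H3 holds for any fixed ratio $q/p$, once $n^\circ/p$ and $\sigma^2/\beta$ are small enough.

DEFINITION 2.1. *A perturbation of size $s$ is a vector $\zeta\sim N(0,(s^2/q)I)$ in $\mathbb R^q$, independent of $(L,w)$.*

So $\mathbb E\|\zeta\|^2=s^2$, and the noise itself has size $\sigma\sqrt q$.

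We work with the error $z=x-x^\circ$ and write

$$\Psi(z):=\Phi(x^\circ+z)-\Phi(x^\circ),\qquad r(z):=w-Lz,\qquad H(z):=\tfrac12\|r(z)\|^2+\Psi(z).$$

By H2, $\Psi\ge-Cq$, and changing one coordinate by $t$ changes $\Psi$ by at most $C(1+|t|)$.

A *variant* of the model is obtained by replacing $\sigma$ by a number in $[\sigma,\sqrt2\sigma]$, and $\Psi$ by $\theta\Psi$ with $1-q^{-1/4}\le\theta\le1$. The sets $\mathcal T$ and $\mathcal C$ are left unchanged. We use the same notation for variants as for the model.

We rely on the following Gaussian inequalities.

* **Gordon [14].** If $A$ has $n$ rows and independent $N(0,1)$ entries, then $\inf_{u\in D}\|Au\|\ge\sqrt{n-1}-\omega(D)-t$ with probability at least $1-e^{-t^2/2}$.
* **Sudakov–Fernique [6].** If two Gaussian vectors have the same mean and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(X_i'-X_j')$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max X_i'$.
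* **Poincaré, logarithmic Sobolev and subadditivity [4].** Let $\gamma$ be the standard Gaussian measure and KL the entropy relative to it. Then $\operatorname{Var}_\gamma f\le\int\|\nabla f\|^2d\gamma$. A probability measure $\mu=e^f\gamma$ satisfies $\mathrm{KL}(\mu)\le\frac12\int\|\nabla f\|^2d\mu$. Moreover, for any partition of the coordinates into blocks, $\mathrm{KL}(\mu)$ is at most the sum of the mean KL of the conditional law of each block given the others.

By H3 and Gordon's inequality, a $q\times(p+2)$ matrix $A$ with independent $N(0,1/q)$ entries satisfies

$$\|A\|\le C,\qquad \|Au\|\ge c\|u\|\quad\text{for all }u\in\mathcal C\times\mathbb R^2,\tag{2}$$

with probability at least $1-Ce^{-cq}$, even after deletion of any one row.

Let $\mathcal G$ be the event that $\|w\|^2\le1.1\sigma^2q$ and that $[L,-w/(\sigma\sqrt q)]$ has these properties on $\mathcal C\times\mathbb R$. Then $\mathbb P(\mathcal G)\ge1-Ce^{-cq}$. On $\mathcal G$, for the model and its variants,

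$$H(z)\le H(0)+\sigma^2q/4\ \Longrightarrow\ z\in\mathcal T,\quad\|z\|\le C\sqrt q,\quad c\sqrt q\le\|r(z)\|\le C\sqrt q.\tag{3}$$

Indeed, the premise gives $\Psi(z)\le0.8\sigma^2q$ and $\|r(z)\|^2\le Cq$, and (2) gives the rest. The same holds when one measurement is deleted.

In particular, $H$ has a minimizer $\hat z$ on $\mathcal G$. Its residual $\hat r$ is almost surely the gradient of $\min H$ with respect to $w$, so $\hat z$ is almost surely unique by (2). We put $\hat x(y):=x^\circ+\hat z$, with any measurable convention when there is no unique minimizer.

## 3. Perturbations of small size

The stable side of the threshold holds whether or not the objective function is convex.

LEMMA 3.1. *Let $U(v)=\inf_j\{\frac12\|v-v_j\|^2+c_j\}$ on $\mathbb R^q$, for any index set, with $c_j\ge-Cq$ and $U(0)\le Cq$. Then $\|\nabla U(v)\|\le\|v\|+C\sqrt q$ almost everywhere, and the function*

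$$\varrho(h):=U(w)+\langle\nabla U(w),h\rangle+\tfrac12\|h\|^2-U(w+h)$$

*is convex and nonnegative. If $\zeta$ is a perturbation of size $s$, then $\mathbb E\varrho(\zeta)\le Cs^2$.*

*Proof.* The function $U-\frac12\|\cdot\|^2$ is concave, and $\sqrt{2(U+Cq)}$ is an infimum of 1-Lipschitz functions. This gives the first assertions. The vector $w+\zeta$ has the law of $\lambda w$, where $\lambda^2=1+s^2/(\sigma^2q)$. By the gradient bound, $|\mathbb EU(\lambda w)-\mathbb EU(w)|\le Cq(\lambda^2-1)\le Cs^2$. □

THEOREM 3.2. *Assume H1–H3, and let $\zeta$ have size $s\le\sigma\sqrt q$. Then for every $\delta>0$,*

$$\mathbb P\big(\|\hat x(y+\zeta)-\hat x(y)\|\ge\delta\sqrt p\big)\le Cs/\delta+Ce^{-cq}.$$

*Proof.* Given $L$, apply the lemma to $U(w)=\inf H$. Work on the event that $\mathcal G$ holds for both $w$ and $w+\zeta$. There

$$\varrho(h)=\sup_z\{\langle h,L(z-\hat z)\rangle-H(z)+H(\hat z)\},$$

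and for $h=\zeta$ the supremum is attained at the new minimizer $z'$. If $\tilde\zeta$ is an independent copy of $\zeta$, it follows that

$$|\langle\tilde\zeta,L(z'-\hat z)\rangle|\le\varrho(\zeta+\tilde\zeta)+\varrho(\zeta-\tilde\zeta).$$

Hence the integral of $\|L(z'-\hat z)\|$ over our event is at most $Cs\sqrt q$. Since $z'-\hat z\in\mathcal C$, we conclude by (2) and Markov's inequality. □

## 4. Objective function involving nonconvex regularization

We now ask that a single term of $\Phi$ be able to create a jump.

**H4.** *The function $t^2/2+\phi(t)$ is not convex on $\mathbb R_+$. For at least $p/C_0$ indices $k$, we have $\|G_k\|=1$, and there is $\xi\in\mathbb R^p$ with $\|\xi\|_\infty\le C_0$ such that $G_k\xi=0$ and $\|G_j\xi\|\ge1$ for all $j\ne k$ with $I_j\cap I_k\ne\emptyset$.*

EXAMPLE 3. On a rectangular grid with long sides, let the $G_k$ be the first-order differences, the second-order differences along the axes, or the vector-valued forward gradients, normalized to have norm one. For $k$ away from the boundary, a multiple of the indicator of $I_k$ serves as $\xi$. If $G_kx=x_k$, one takes $\xi=0$. With the Potts potential, this last case is best subset selection.

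The next theorem is our main result.

THEOREM 4.1. *Assume H1–H4. For every $\eta>0$ there is $\delta>0$, depending only on $\eta,d,\phi,C_0$, with the following property. Let $p\ge1/\delta$, let $\zeta$ have size $s\in[1/\delta,\sigma\sqrt q]$, and let $\tilde x$ be any measurable function of $(L,y)$. Then, with probability at least $1-\eta$,*

$$\mathcal E(x,y+\zeta)\ge\min\mathcal E(\cdot,y+\zeta)+\delta s\qquad\text{whenever }\|x-\tilde x\|\le\delta\sqrt p .$$

*In particular, $\mathbb P\big(\|\hat x(y+\zeta)-\hat x(y)\|>\delta\sqrt p\big)\ge1-\eta$.*

COROLLARY 4.2. *Assume H1–H4, let $p\to\infty$, and let $\zeta$ have size $s_p\le\sigma\sqrt q$. Then*

$$\|\hat x(y+\zeta)-\hat x(y)\|^2/p\to0\ \text{ in probability}\quad\Longleftrightarrow\quad s_p\to0 .$$

*Proof.* Theorem 3.2 gives one implication. Conversely, suppose that the convergence holds and that $s_p$ stays away from zero along a subsequence. Take the $\delta$ of Theorem 4.1 for $\eta=1/2$. That theorem forces $s_p<1/\delta$ eventually.

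Add $N=\lceil(\delta s_p)^{-2}\rceil$ independent perturbations of size $s_p$ in turn. The number $N$ is bounded. At each stage the noise variance is $\sigma^2+O(1/q)$, so the law of the noise is within $o(1)$ of that of $w$ in total variation. Each step therefore moves the minimizer by $o(\sqrt p)$ in probability. The sum of the perturbations has size at least $1/\delta$, which contradicts Theorem 4.1. □

REMARK 1. Consider a local minimizer function through $\hat x(y)$, in the sense of [11]. On the event of Theorem 4.1, if it is still defined at $y+\zeta$, it has either moved by more than $\delta\sqrt p$ or lost global optimality by at least $\delta s$.

REMARK 2. The nonconvexity in H4 cannot be dropped. Suppose that $G_kx=x_k$ and that $t^2/2+\phi$ is strongly convex. For $q/p$ large, $\mathcal E(\cdot,y)$ is then strongly convex with high probability, and $\hat x$ is Lipschitz uniformly in $p$.

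REMARK 3. The constant $\delta$ comes from a compactness argument and may be small. The proof uses that $L$ is Gaussian, and nothing is claimed for denoising or deconvolution.

Theorem 4.1 is deduced from a statement about the graph of $H$.

DEFINITION 4.3. *The gap of a function $G$ at distance $\delta$ is*

$$\Gamma_\delta(G):=\inf\{G(z)+G(z')-2\inf G:\ \|z-z'\|\ge\delta\sqrt q\}.$$

For a uniformly strongly convex function, this gap is at least of order $q$. Under our assumptions it is bounded.

THEOREM 4.4. *Assume H1–H4. For every $\eta>0$ there is an integer $n$, depending only on $\eta,d,\phi,C_0$, such that $\mathbb P(\Gamma_{1/n}(H)>n)\le\eta$ for $p\ge n$, for the model and for each of its variants.*

The proof compares $H$ with a denoising problem. For $R\ge0$ and $\tau,\kappa>0$, put $S:=\sqrt{\sigma^2+R^2}$ and

$$F_\kappa(h):=\max_z\Big\{\langle h,z\rangle-\frac\kappa2\|z\|^2-\Psi(z)\Big\},\qquad M(\kappa,\tau):=-\mathbb EF_\kappa(\tau g),$$

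$$\mathcal P(R,\tau,\kappa):=M(\kappa,\tau)+q\big(\tau S-\tau^2/2-\kappa R^2/2\big).$$

Changing one coordinate by $\pm1$ shows that every maximizer in $F_\kappa(h)$ satisfies

$$|\kappa z_i-h_i|\le C+\kappa/2.\tag{4}$$

Hence $M/q$ and $\mathcal P/q$ are bounded and Lipschitz on compact sets, uniformly in $p$.

The next two propositions concern a sequence of models, or of variants, that satisfy H1–H4 with $p\to\infty$.

PROPOSITION 4.5. *Fix $R\ge0$, $\tau>0$ and $\kappa\in(0,1]$. There is $c_*>0$ such that, with probability tending to one,*

$$H(z)\ge\mathcal P(R,\tau,\kappa)+c_*q\qquad\text{for all }z\in\mathcal T\text{ with }\big|\|z\|/\sqrt q-R\big|\le c_*.$$

PROPOSITION 4.6. *Suppose that $\inf_n\liminf_p\mathbb P(\Gamma_{1/n}(H)>n)>0$. Then there are $R\ge0$, $\tau>0$ and $\kappa\in(0,1]$ such that, for every $c_*>0$, the probability of*

$$\mathcal G\cap\big\{\big|\|\hat z\|/\sqrt q-R\big|\le c_*,\ \ H(\hat z)<\mathcal P(R,\tau,\kappa)+c_*q\big\}$$

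*does not tend to zero.*

Theorem 4.4 follows from these propositions. If it failed for some $\eta$, there would be for each $n$ a model or variant with $p\ge n$ and $\mathbb P(\Gamma_{1/n}(H)>n)>\eta$. The events $\{\Gamma_{1/n}(H)>n\}$ decrease with $n$, so Proposition 4.6 would apply to this sequence. Since $\hat z\in\mathcal T$ on $\mathcal G$, its conclusion contradicts Proposition 4.5.

The remaining proofs are given in the appendix.

## 5. Appendix

### Proof of Theorem 4.1

Take the integer $n$ of Theorem 4.4 for $\eta/2$. Constants in this proof may depend on $n$. Let $\delta=\varepsilon^2$, with $\varepsilon$ small, and put $K:=\delta s\ge1$. Write $\zeta=\zeta_1+\zeta_2$, with independent terms and $\zeta_2$ of size $\varepsilon s$. The symbols $w,r,H,\mathcal G$ now refer to the data $y+\zeta$, which define a variant.

Suppose that $\mathcal G$ holds and that the conclusion fails. Then some $z_1$ satisfies

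$$\|x^\circ+z_1-\tilde x\|\le\delta\sqrt p,\qquad H(z_1)\le\min H+K.$$

We first find a distant competitor whose residual is not much longer. Put $\lambda:=\Lambda K/q$, where $\Lambda$ is a large constant. The function $H+\frac\lambda2\|r\|^2$ is $1+\lambda$ times the objective of a variant. By Theorem 4.4, outside an event of probability $\eta/2$, it comes within $2n$ of its infimum at two points that are at least $\sqrt q/n$ apart. One of them, $z_2$, is at distance at least $\sqrt q/(2n)$ from $z_1$. With $r_i:=r(z_i)$, we have

$$H(z_2)+\tfrac\lambda2\|r_2\|^2\le H(z_1)+\tfrac\lambda2\|r_1\|^2+2n.$$

Therefore

$$\|r_2\|^2-\|r_1\|^2\le6nq/\Lambda,\qquad H(z_2)\le\min H+K_1,\quad K_1:=(1+2n+C\Lambda)K.$$

Since $K_1=O(\sqrt q)$, (2) and (3) give $\|r_1-r_2\|\ge c\sqrt q$, with $c$ independent of $\Lambda$. We fix $\Lambda$ so large that

$$2\langle r_1,r_1-r_2\rangle=\|r_1-r_2\|^2+\|r_1\|^2-\|r_2\|^2\ge cq.$$

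Let $e$ be a unit vector in the direction of $\tilde r:=y+\zeta_1-L\tilde x$. It is independent of $\zeta_2$. Except with probability $e^{-cq}$, we have $\|\tilde r-r_1\|\le C\varepsilon\sqrt q$. For small $\varepsilon$ it follows that $\langle e,r_1-r_2\rangle\ge c_1\sqrt q$, with $c_1$ independent of $\varepsilon$.

We now show that such a separation is improbable. Let $U(w)=\inf H$ and $t:=3K_1/(c_1\sqrt q)$, and consider the nonnegative variable

$$Q:=2U(w)-U(w+te)-U(w-te)+t^2.$$

Testing $U(w+te)$ with $z_2$ and $U(w-te)$ with $z_1$ gives $Q\ge tc_1\sqrt q-2K_1=K_1$.

On the other hand, $\langle\zeta_2,e\rangle$ has standard deviation $\varepsilon s/\sqrt q$. Integrating by parts in this variable and using the gradient bound of Lemma 3.1, we find that $a\mapsto\mathbb EU(w+ae)$ has second derivative at most $Cq/(\varepsilon s)$ in absolute value on $[-t,t]$. So $\mathbb EQ\le Ct^2q/(\varepsilon s)$, and

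$$\mathbb P(Q\ge K_1)\le CK_1/(\varepsilon s)\le C\varepsilon.$$

The conclusion thus fails with probability at most $\eta/2+C\varepsilon+Ce^{-cq}$. This is less than $\eta$ if $\varepsilon$ is small and $p\ge\varepsilon^{-2}$. □

### Proof of Proposition 4.5

Constants may now depend on $R,\tau,\kappa$. We need two lemmas on the denoising problem. The first is a local form of the gap between small and large differences found by Nikolova [17]. For an index $k$ as in H4, the *patch* of $k$ is the union of the sets $I_j$ that meet $I_k$.

LEMMA 5.1. *There are constants $0<a_1<a_2$, $t_1>0$ and $\varepsilon>0$ such that each patch $B$ admits $h^0\in\mathbb R^B$, with $\|h^0\|\le1/\varepsilon$, and a unit vector $e\in\mathbb R^B$ with the following property. Let $\kappa'\in[\kappa,\kappa+\varepsilon]$, $t\in[0,t_1]$ and $\|h_B-h^0-te\|\le\varepsilon$. If $z$ is a maximizer in $F_{\kappa'}(h)$, then $\rho:=\|G_k(x^\circ+z)\|$ is not in $[a_1,a_2]$. Moreover, $\rho<a_1$ if $t=0$, and $\rho>a_2$ if $t=t_1$.*

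*Proof.* The function $\psi(\rho):=\kappa\rho^2/2+\phi(\rho)$ is lower semicontinuous, and it is not convex because $\kappa\le1$. So it exceeds one of its chords by a positive constant on an interval $[a_1,a_2]$ lying strictly between the endpoints of that chord.

Choose a unit vector $e$, supported in $I_k$, with $G_k^TG_ke=e$. For $t\ge0$ and $u\in\mathbb R^{I_k}$,

$$f_t(u):=\frac\kappa2\|u\|^2-t\langle e,u\rangle+\phi(\|G_ku\|)\ \ge\ \psi(\|G_ku\|)-t\|G_ku\|,$$

with equality on $\mathbb R_+e$. Put $t_1:=\psi(a_2+1)+1$. There is then $c>0$ such that $\rho=\|G_ku\|$ has the three stated properties whenever $f_t(u)\le\min f_t+c$.

Take $h^0:=\kappa(\Lambda\xi-x^\circ)_B$, with $\xi$ from H4 and $\varepsilon\Lambda\le1$. By (4), $(x^\circ+z-\Lambda\xi)_B$ is bounded independently of $\Lambda$. Let $u$ be its restriction to $I_k$, so that $G_k(x^\circ+z)=G_ku$. Freeze the other pixels, and let $u$ vary in a fixed ball that also contains the minimizers of $f_t$.

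The other terms of $\Phi$ that involve $u$ have arguments at least $\Lambda-C$, and these arguments vary by at most $C$. By H2, those terms are constant up to an error that vanishes as $\Lambda\to\infty$. The remaining terms of $\frac{\kappa'}2\|z\|^2-\langle h,z\rangle+\Psi(z)$ equal $f_t(u)$ plus a constant, up to $O(\varepsilon\Lambda+1-\theta)$. Choosing $\Lambda$ large and then $\varepsilon$ small gives $f_t(u)\le\min f_t+c$. □

The second lemma is a strict version, for our problem, of an inequality of Vitale [23]. Let $g,g'$ be independent standard Gaussian vectors, and let $\mathbb E'$ denote integration in $g'$. For $v,m>0$, put

$$h:=\sqrt{\tau^2-v}\,g+\sqrt v\,g',\qquad W(m):=\frac1m\,\mathbb E\log\mathbb E'\exp\big(mF_{\kappa+mv}(h)\big).$$

LEMMA 5.2. *There is $c>0$ such that, for every small $v>0$ and every $m\le m_0(v)$,*

$$W(m)\le-M(\kappa,\tau)-c\,m\,v^{3/2}q.$$

*Proof.* Write $F$ for $F_{\kappa+mv}(h)$, and $z$ for its maximizer. This maximizer is unique almost everywhere, and $\nabla_{g'}F=\sqrt v\,z$. Given $g$, let $\mu$ be the law of $g'$ with density proportional to $e^{mF}$ with respect to $\gamma$. Then $W(0^+)=-M(\kappa,\tau)$ and

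$$W'(m)=\mathbb E\Big[\frac{\mathrm{KL}(\mu)}{m^2}-\frac v2\int\|z\|^2d\mu\Big].$$

Choose $cp$ disjoint patches, and let the remaining pixels form one more block. By subadditivity, $W'(m)$ is at most the sum over the blocks of the means of

$$d_B:=\frac{\mathrm{KL}(\mu_B)}{m^2}-\frac v2\int\|z_B\|^2d\mu_B,$$

where $\mu_B$ is the conditional law of $g_B'$. The logarithmic Sobolev inequality gives $d_B\le0$ everywhere.

Let $B$ be a patch, and suppose that $\|g_B\|\le A$, where $A$ is a large constant. By (4), $\|z_B\|\le C(1+\|g_B'\|)$. Expanding in $m$, we get, uniformly in the other coordinates,

$$d_B=\tfrac12\operatorname{Var}F-\tfrac v2\int\|z_B\|^2d\gamma+O(m)\le-\tfrac v4\operatorname{Var}z_B+O(m).\tag{5}$$

Here the variances are taken in $g_B'\sim\gamma$. We have used the inequality $\operatorname{Var}f\le\int\|\nabla f\|^2d\gamma-\frac12\operatorname{Var}\nabla f$, which follows from the Hermite expansion because $j-1\ge j/2$ for $j\ge2$.

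Replacing $h_B$ by $0$ changes $F$ by at most $C(1+\|g_B'\|^2)$. So, for small $m$, the marginal law of $g'_{B^c}$ under $\mu$ is at least one half of a probability measure that does not depend on $g_B$. It therefore suffices to prove that, for every fixed $h_{B^c}$,

$$\int_{\|g_B\|\le A}\operatorname{Var}z_B\ d\gamma(g_B)\ge c\sqrt v.\tag{6}$$

Indeed, (5) and (6) give $W'(m)\le-cv^{3/2}q$ for $m\le m_0(v)$, and we integrate.

The variance in (6) is at least half the mean square change of $z_B$ when the component of $g'_B$ along $e$ is resampled. With probability at least $c$, we have $\|g_B'\|\le1$ and the resampling moves $h_B$ by $\Delta e$, where $\sqrt v\le\Delta\le2\sqrt v\le\varepsilon/2$.

Consider a line $h_B=h^0+h^\perp+te$, with $h^\perp\perp e$ and $\|h^\perp\|\le\varepsilon/2$. Let $\iota(t)$ be the indicator of $\{\rho>a_2\}$ on this line. By Lemma 5.1,

$$\int_0^{t_1}\big(\iota(t+\Delta)-\iota(t)\big)\,dt=\Delta.$$

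So for $t$ in a set of measure at least $\Delta$, the move carries $\rho$ across $[a_1,a_2]$, and $z_B$ changes by at least $a_2-a_1$. Given $g_B'$, the density of $h_B$ is bounded below on the union of these segments, and there $\|g_B\|\le A$ if $A$ is large. This proves (6). □

We now prove the proposition. The number $c_*$ is chosen last.

*Step 1: reduction to a finite subset of a sphere.* To each $z$ in the statement associate $u:=(z,\sqrt{S^2q-\|z\|^2})$, which has norm $S\sqrt q$, and write $\Psi(u):=\Psi(z)$. With $A:=[L,-w/(\sigma\sqrt q)]$, we have $\|Au+r(z)\|\le Cc_*\sqrt q$ on $\mathcal G$. Hence

$$H(z)\ge\tau\sqrt q\,\|Au\|+\Psi(u)-\tau^2q/2-Cc_*q.\tag{7}$$

We may assume that the set of these $u$ is nonempty. Divide it into at most $q^{Cq}$ cells of diameter at most one, and choose in each cell a point that minimizes $\Psi$ to within one. Let $\mathcal U$ be the set of chosen points. On $\mathcal G$, restricting $u$ to $\mathcal U$ changes the infimum of the right side of (7) by $O(\sqrt q)$.

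The variable

$$X:=\min_{u\in\mathcal U}\{\tau\sqrt q\,\|Au\|+\Psi(u)\}$$

has variance $O(q)$, by the Poincaré inequality. So it is enough to bound $\mathbb EX$ from below.

*Step 2: Gordon's comparison with a quartic gain.* Write $D:=\|u-u'\|^2$. For $0<b\le1/(8S^2)$ and $t\in[0,1]$, there is a centered Gaussian process $Y_t$ on $\mathcal U$ with

$$\operatorname{Var}\big(Y_t(u)-Y_t(u')\big)=(1-t)D-(1-t^2)\,bD^2/q.$$

Indeed, with $b_t=(1+t)b$ and a matrix $J$ of independent $N(0,1)$ entries, take

$$Y_t(u)=\sqrt{1-t}\,\Big(\sqrt{1-4b_tS^2}\,\langle g,u\rangle+\sqrt{2b_t/q}\,\langle u,Ju\rangle\Big).$$

Let $g_1$ be a standard Gaussian vector in $\mathbb R^q$, with $A,g_1,Y_t$ independent. Put

$$a_t(u):=\sqrt t\,Au+\sqrt{1-t}\,Sg_1,\qquad X_t(u):=\tau\sqrt q\,\|a_t(u)\|+\tau Y_t(u)+\Psi(u),$$

$$f(t):=-\frac1q\,\mathbb E\log\sum_{u\in\mathcal U}e^{-qX_t(u)}.$$

Then $f(t)=\mathbb E\min X_t+O(\log q)$. Let $P_u$ be the probability weights proportional to $e^{-qX_t(u)}$, and put $n_u:=a_t(u)/\|a_t(u)\|$.

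Corresponding coordinates of $a_t(u)$ and $a_t(u')$ have covariance $S^2-tD/(2q)$, which does not depend on $t$ when $u=u'$. Gaussian integration by parts therefore gives

$$f'(t)=\frac{q\tau^2}4\,\mathbb E\sum_{u,u'}P_uP_{u'}\,D\Big(1-\langle n_u,n_{u'}\rangle-\frac{2tbD}q\Big).\tag{8}$$

The scalar product comes from $a_t$, and the other two terms come from $Y_t$. To justify the integrated form of (8), replace $\|a\|$ by $\sqrt{\|a\|^2+\epsilon}$ and let $\epsilon\to0$.

Now $a_t(u)=\tilde A\tilde u$, where $\tilde A:=[A,g_1/\sqrt q]$ and $\tilde u:=(\sqrt t\,u,\sqrt{1-t}\,S\sqrt q)$. All the vectors $\tilde u$ have norm $S\sqrt q$, and a linear combination of two of them lies in $\mathcal C\times\mathbb R^2$. If $\tilde A$ satisfies (2), it follows that

$$\|n_u-n_{u'}\|^2\ge c\,\Big\|\frac{\tilde u}{\|a_t(u)\|}-\frac{\tilde u'}{\|a_t(u')\|}\Big\|^2\ge\frac{c\,\|\tilde u-\tilde u'\|^2}{\|a_t(u)\|\,\|a_t(u')\|}\ge\frac{c\,tD}q.$$

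Fix $b$ so small that every term of (8) is then nonnegative. The failure of (2) contributes $O(q^2e^{-cq})$. So $f(1)\ge f(0)-o(1)$, and by the symmetry of $Y_0$,

$$\mathbb EX\ge\tau Sq-\mathbb E\max_{\mathcal U}(\tau Y_0-\Psi)-o(q).\tag{9}$$

*Step 3: use of the gain.* For small $v>0$, the number $V:=vS^2q-v^2q/(8b\tau^2)$ is positive. Let $(\xi_j)$ be a Poisson process on $\mathbb R$ with intensity $me^{-m\xi}d\xi$. If the $Z_j$ are independent copies of $Z$, independent of this process, then $\max_j(\xi_j+Z_j)$ has the law of $\max_j\xi_j+m^{-1}\log\mathbb Ee^{mZ}$. This is seen by computing the distribution function.

Take independent standard Gaussian variables $\gamma_j$ and vectors $\bar g,\bar g_j\in\mathbb R^{p+1}$. Compare the two processes indexed by $(u,j)$,

$$\tau Y_0(u)+\sqrt V\gamma_j\qquad\text{and}\qquad\big\langle\sqrt{\tau^2-v}\,\bar g+\sqrt v\,\bar g_j,\,u\big\rangle.$$

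The first has the smaller increments. This is clear for equal indices $j$. For distinct indices it reads

$$\tau^2D-b\tau^2D^2/q+2V\le(\tau^2-v)D+2vS^2q,$$

which holds for all $D$ by the choice of $V$.

Add $\xi_j-\Psi(u)$ to both processes. Apply the Sudakov–Fernique inequality given $(\xi_j)$, first to finitely many $j$ and then to all of them by monotone convergence. With $\bar h:=\sqrt{\tau^2-v}\,\bar g+\sqrt v\,\bar g'$, and since $\|u\|^2=S^2q$, we obtain

$$\mathbb E\max_{\mathcal U}(\tau Y_0-\Psi)\le\frac{mv^2q}{16b\tau^2}+\frac1m\mathbb E\log\mathbb E'\exp\Big(m\max_{\mathcal U}\Big\{\langle\bar h,u\rangle-\frac{mv}2\|u\|^2-\Psi(u)\Big\}\Big).$$

We maximize separately over the last coordinate of $u$. It contributes $O(\sqrt q)$, because $\mathbb E\exp\max_{0\le a\le a_0}(a\gamma_1-a^2/2)=1+a_0/\sqrt{2\pi}$. For the other coordinates we use $\|z\|^2\le R^2q+Cc_*q$. Lemma 5.2 then gives

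$$\mathbb E\max_{\mathcal U}(\tau Y_0-\Psi)\le-M(\kappa,\tau)+\kappa R^2q/2-m\,(cv^{3/2}-Cv^2)\,q+Cc_*q+o(q).$$

Choose $v$ small enough that $cv^{3/2}>Cv^2$, then $m=m_0(v)$, and then $c_*$ small. Together with (7) and (9), this proves the proposition. □

### Proof of Proposition 4.6

Pass to a subsequence along which $\sigma$ converges and $\mathbb P(\Gamma_{1/n}(H)>n)$ has a limit for every $n$. These limits decrease to some $\vartheta>0$. Let $K\to\infty$ so slowly that $K\le q^{1/4}$ and that, with $\delta:=1/K$, the event

$$\mathcal R:=\mathcal G\cap\{\Gamma_\delta(H)>K\}$$

has probability tending to $\vartheta$. We neglect events of vanishing probability, and call two events *equivalent* if they differ by such an event. If $K'\to\infty$ and $K'\le K$, then

$$\{\Gamma_{3\delta}(H)>K'\}\text{ is equivalent to }\mathcal R,\tag{10}$$

since it contains $\mathcal R$ and has probability at most $\vartheta+o(1)$. We write $O_P(1)$ for tight sequences, and $o_P(1)$ for sequences that tend to zero in probability.

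In this proof, $R,\tau,\kappa$ denote the components of the random vector

$$\pi=(R,\tau,\kappa):=\Big(\frac{\|\hat z\|}{\sqrt q},\ \frac{\|\hat r\|}{\sqrt q},\ \frac{\langle w,\hat r\rangle}{\sigma^2q}\Big).$$

On $\mathcal G$, it lies in a compact subset of $\{\tau>0\}$. We may assume that the measures $\mathbb P(\mathcal R\cap\{\pi\in\cdot\})$ converge to a measure $\nu$, which has mass $\vartheta$.

The following elementary fact is used twice.

**(C)** The derivative of a concave function lies between its left and right difference quotients of step $\lambda$. The gap between these quotients has integral $O(\lambda)$ over a bounded interval. The constant depends only on the interval and on a bound for the function on a larger one.

*Step 1: removal of a block of pixels.* Fix an integer $\ell$, and cut the pixels into blocks by a grid of cubes of side $\ell$. Let $\partial B$ be the set of pixels of a block $B$ that lie in some $I_k\not\subset B$. By averaging over translations of the grid, we may assume that $\sum_B|\partial B|\le Cp/\ell$.

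Regard $\mathbb R^B$ as a subspace of $\mathbb R^p$, and put $\Delta_B(t):=C\sum_{i\in\partial B}(1+|t_i|)$. By H2, with $C$ independent of $\ell$,

$$|\Psi(z+t)-\Psi(z)-\Psi(t)|\le\Delta_B(t)\qquad(t\in\mathbb R^B,\ z\in\mathbb R^{B^c}),\tag{11}$$

$$\Big|\Psi(z)-\sum_B\Psi(z_B)\Big|\le\sum_B\Delta_B(z_B)\qquad(z\in\mathbb R^p).\tag{12}$$

Choose $B$ uniformly among the nonempty blocks, independently of everything else. There are at least $p/\ell^d$ of them. So a vector of norm $O(\sqrt q)$ that does not depend on $B$ has a $B$-component which is $O_P(1)$. This applies to $\hat t:=\hat z_B$.

For $t\in\mathbb R^B$, define on $\mathbb R^{B^c}$ the function

$$H_t(z):=\tfrac12\|w-Lt-Lz\|^2+\Psi(z).$$

Let $U_1(t)=U(w-Lt)$ be its infimum. Let $U_2(t)$ be the infimum of $H_t(z)+H_t(z')$ over $\|z-z'\|\ge\delta\sqrt q$. Let $\mathcal F$ be the $\sigma$-field generated by $B$, $w$ and the columns of $L$ outside $B$. The minimizer $z^B$ of $H_0$, which exists on $\mathcal G$, is $\mathcal F$-measurable. So are its residual $r^B=\nabla U(w)$ and the corresponding vector $\pi^B$. Given $\mathcal F$,

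$$Z:=(L^Tr^B)_B\sim N\big(0,(\tau^B)^2I\big).$$

Lemma 3.1 applies to $U_1$ as a function of $w-Lt$, and also to $U_2/2$ by the parallelogram identity. The convex remainder in that lemma attains its maximum over a cube at a vertex. Hence, for fixed $A$,

$$\sup_{\|t\|\le A}|U_i(t)-U_i(0)|=O_P(1),\qquad i=1,2.\tag{13}$$

By (11), for every $t$,

$$U_1(\hat t)+\Psi(\hat t)-\Delta_B(\hat t)\le\min H\le U_1(t)+\Psi(t)+\Delta_B(t).\tag{14}$$

We claim that, if $K'\to\infty$ and $K'\le K/2$, then

$$\{\Gamma_\delta(H_0)>K'\}\text{ is equivalent to }\mathcal R.\tag{15}$$

By (13) and (14), $\min H\ge U_1(0)-O_P(1)$. Hence $\Gamma_\delta(H)\le\Gamma_\delta(H_0)+O_P(1)$, which gives one inclusion.

Conversely, suppose that $\Gamma_\delta(H_0)>K'$. For $\|t\|\le A$ and $\|z-z^B\|\ge\delta\sqrt q$, we have

$$H_t(z)\ge U_2(t)-H_t(z^B)\ge U_1(0)+K'-O_P(1).\tag{16}$$

If $\Gamma_{3\delta}(H)\le K'/2$, choose, without reference to $B$, two points at least $3\delta\sqrt q$ apart where $H\le\min H+K'/2+1$. Their $B$-components are $O_P(1)$ by (3). So (16) applies to one of them, and by (11) this contradicts $\min H\le U_1(0)$. Now (10) proves (15).

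It also follows from (16) that $\|\hat z-z^B\|=o_P(\sqrt q)$ on $\mathcal R$. Thus $\pi-\pi^B=o_P(1)$ there.

*Step 2: the reaction of the other pixels.* We prove that on $\mathcal R$, uniformly for bounded $t$,

$$U_1(t)=U_1(0)-\langle Z,t\rangle+\frac\kappa2\|t\|^2+o_P(1).\tag{17}$$

The function $U_1(t)-\frac12\|Lt\|^2$ is concave, and $\|Lt\|^2=\|t\|^2+o_P(1)$. So it suffices to treat each $t$ separately. Fix a unit vector $e\in\mathbb R^B$ and put $a:=Le$. For real $t$, let

$$D(t):=U(w-ta)-U(w)+t\langle a,r^B\rangle.$$

Then

$$D(t)-\tfrac12t^2\|a\|^2=\inf_z\big\{H_0(z)-U_1(0)-t\langle a,r(z)-r^B\rangle\big\}.$$

On $\mathcal R$, for bounded $t$, (16) allows us to restrict this infimum to $\|z-z^B\|\le\delta\sqrt q$. The restricted infimum is $O(\delta)$-Lipschitz in the standard Gaussian vector $\sqrt q\,a$. By the Poincaré inequality, it is within $o_P(1)$ of its conditional mean given $\mathcal F$, which is also concave in $t$.

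Now let $t$ be uniform on $[0,A]$ and independent of the rest. By (C) and (13), $D'(t)=X_t+o_P(1)$ on $\mathcal R$, where $X_t$ is determined by $\mathcal F$ and $t$.

To identify $X_t$, we exchange the roles of $w$ and $w':=w-ta$. Given $t$,

$$a=-\frac{t\,w'}{\sigma^2q+t^2}+\tilde a,$$

where $\tilde a$ is independent of $w'$ and of the columns outside $B$, and has law $N(0,(1-o(1))I/q)$. Let $r':=\nabla U(w')$. By (16), $\|r'-r^B\|=o_P(\sqrt q)$ on $\mathcal R$. Since $D'(t)=\langle a,r^B-r'\rangle$, we obtain on $\mathcal R$

$$\frac{\sqrt q\,\langle\tilde a,r'\rangle}{\|r'\|}=\frac{\sqrt q\,\langle a,r^B\rangle}{\|r^B\|}+\frac{\kappa^Bt-X_t}{\tau^B}+o_P(1).\tag{18}$$

By (13) and (15), $\mathcal R$ is equivalent to $\{\Gamma_\delta(H_{te})>K/4\}$. That event is determined by $B$, $w'$ and the columns outside $B$. Conditionally on $\mathcal R$, the left side of (18) is therefore asymptotically $N(0,1)$.

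By (15), $\mathcal R$ is also equivalent to an event of $\mathcal F$. So the first term on the right is asymptotically $N(0,1)$ and independent of the second. Dividing characteristic functions shows that the second term is $o_P(1)$ on $\mathcal R$.

Thus $D'(t)=\kappa t+o_P(1)$. By concavity and (13), $\sup_{[0,A]}|D'|=O_P(1)$. Integration gives $D(A)=\kappa A^2/2+o_P(1)$, which proves (17).

*Step 3: the range of $\kappa$.* Since $D(t)\le t^2\|a\|^2/2$, we have $\kappa\le1$ on the support of $\nu$.

We show that $\nu(\kappa>0)>0$. Suppose not. Take $\ell=1$, and put $t=A\operatorname{sign}Z$ in (14). By (17), on $\mathcal R$,

$$A|Z|\le C(1+A)+\big(U_1(0)-\min H\big)+o_P(1).$$

The term $U_1(0)-\min H$ is $O_P(1)$ and does not depend on $A$. As $A$ is arbitrary, $\mathbb P(\mathcal R\cap\{|Z|>C+1\})\to0$. This is impossible, because $\mathcal R$ is equivalent to an event of $\mathcal F$ on which $Z$ is conditionally Gaussian with variance at least $c$.

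*Step 4: summation over the blocks.* Let $f\ge0$ be continuous, with compact support in $\{\tau>0,\kappa>0\}$. Put

$$\chi:=1_{\mathcal R}f(\pi),\qquad \chi^B:=1_{\{\Gamma_\delta(H_0)>K/2\}}f(\pi^B),$$

with $\chi^B=0$ if $z^B$ does not exist. Then $\chi-\chi^B=o_P(1)$. Let $\lambda:=\ell^{-1/4}$, and define

$$J_B:=\Psi(\hat t)-\frac\kappa2\|\hat t\|^2-\langle\hat r,L\hat t\rangle,$$

$$M_B(\kappa,Z):=\min_{t\in\mathbb R^B}\Big\{\Psi(t)+\Delta_B(t)+\frac\kappa2\|t\|^2-\langle Z,t\rangle\Big\}.$$

By (11), $H_{\hat t}(\hat z-\hat t)\le U_1(\hat t)+2\Delta_B(\hat t)$. Testing $U_1((1-\lambda)\hat t)$ with $\hat z-\hat t$ therefore gives

$$U_1((1-\lambda)\hat t)\le U_1(\hat t)+2\Delta_B(\hat t)+\lambda\langle\hat r,L\hat t\rangle+\tfrac12\lambda^2\|L\hat t\|^2.$$

By (17), on $\{\chi>0\}$,

$$\langle\hat r,L\hat t\rangle\ge\langle Z,\hat t\rangle-\kappa\|\hat t\|^2-\frac\lambda2\|\hat t\|^2-\frac2\lambda\Delta_B(\hat t)-o_P(1).$$

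We combine this with (14) and (17), applied at the minimizer in $M_B$, which is $O_P(1)$. This gives

$$\chi\Big(J_B-\frac\lambda2\|\hat t\|^2-\frac3\lambda\Delta_B(\hat t)\Big)\le\chi^BM_B(\kappa^B,Z)+o_P(1).\tag{19}$$

We may take expectations in (19). Indeed, changing one coordinate of $\hat z$ by $\pm1$ shows that $\|L^T\hat r\|_\infty\le C$ on $\mathcal G$. So $J_B\le C(|B|+\|\hat t\|_1)$ when $\chi>0$, and the left side is bounded above. The variable $\chi^BM_B(\kappa^B,Z)$ has a bounded second moment.

We integrate in $Z$ given $\mathcal F$, replace $(\chi^B,\pi^B)$ by $(\chi,\pi)$, and sum over the blocks. Test each $M_B$ with the restriction to $B$ of the maximizer in $F_\kappa(\tau g)$. By (4) and (12), this gives

$$\sum_B\mathbb E_gM_B(\kappa,\tau g_B)\le M(\kappa,\tau)+Cq/\ell.$$

By the Cauchy–Schwarz inequality, $\sum_B\Delta_B(\hat z_B)\le Cq/\sqrt\ell$ on $\mathcal G$. Hence, with $C$ independent of $\ell$,

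$$\mathbb E\Big[\chi\sum_BJ_B\Big]\le\mathbb E[\chi M(\kappa,\tau)]+Cq\,\ell^{-1/4}+o(q).$$

Finally, $\langle\hat r,L\hat z\rangle=q(\kappa\sigma^2-\tau^2)$. By (12),

$$H(\hat z)=\sum_BJ_B+q\big(\kappa S^2-\tau^2/2-\kappa R^2/2\big)+O(q/\sqrt\ell).$$

Letting $p\to\infty$ and then $\ell\to\infty$, we obtain

$$\limsup_p\ \mathbb E\Big[\chi\Big(\frac{H(\hat z)-\mathcal P(\pi)}q+S(\tau-\kappa S)\Big)\Big]\le0.\tag{20}$$

*Step 5: removal of one measurement.* It remains to show that $\kappa S\le\tau$. Choose a row index $j$ uniformly and independently of the rest, and let $l$ be that row of $L$. Put $H^j:=H-\frac12r_j^2$. Let $z^j$ be its minimizer, and let $\pi^j$ and $S_j$ be the corresponding parameters, computed without row $j$. Given $j$ and the other measurements,

$$N:=w_j-\langle l,z^j\rangle\sim N(0,S_j^2).$$

Comparing $\hat z$ with $z^j$ gives

$$H^j(\hat z)-H^j(z^j)+\tfrac12\hat r_j^2\le\tfrac12N^2.\tag{21}$$

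It follows that $\Gamma_\delta(H)\ge\Gamma_\delta(H^j)-N^2$. Conversely, if $\Gamma_\delta(H^j)\le K/2$, choose a nearly optimal pair for $H^j$ without reference to row $j$. By (3), $r_j$ is $O_P(1)$ at both points, so $\Gamma_\delta(H)\le K/2+O_P(1)$. By (10), $\mathcal R$ is thus equivalent to $\mathcal R^j:=\{\Gamma_\delta(H^j)>K/2\}$.

On this event, (21) gives $\|\hat z-z^j\|\le\delta\sqrt q$. Hence $\pi-\pi^j=o_P(1)$ there, and $\chi^j:=1_{\mathcal R^j}f(\pi^j)$ equals $\chi+o_P(1)$.

Let $l^\perp$ be the component of $l$ orthogonal to $z^j$, and put

$$Y(t):=\inf_{\|u\|\le\delta\sqrt q}\Big\{H^j(z^j+u)-H^j(z^j)+\tfrac12\big(t-\langle l^\perp,u\rangle\big)^2\Big\}.$$

Then $Y(t)-t^2/2$ is concave, $0\le Y(t)\le t^2/2$, and $|Y'(t)|\le|t|$. Since $\|l-l^\perp\|=O_P(q^{-1/2})$, we have, uniformly in $u$,

$$r_j(z^j+u)=N-\langle l^\perp,u\rangle+o_P(1).$$

So, on $\mathcal R$, the point $\hat z-z^j$ attains $Y(N)$ up to $o_P(1)$. For every fixed real $\lambda$, it follows that

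$$Y(N+\lambda)\le Y(N)+\lambda\hat r_j+\lambda^2/2+o_P(1).$$

Given the other measurements and $l^\perp$, the variable $N$ has a bounded density. By (C), $\hat r_j=Y'(N)+o_P(1)$ on $\mathcal R$.

Given the other measurements, $w_j-\sigma^2N/S_j^2$ is centered and independent of $(N,l^\perp)$. Moreover, $|\hat r_j|$ and $|Y'(N)|$ are at most $|N|$, which gives uniform integrability. Averaging over $j$, we find

$$\begin{aligned}\mathbb E[\chi\kappa]&=\sigma^{-2}\,\mathbb E[\chi w_j\hat r_j]=\mathbb E\Big[\chi^j\frac{NY'(N)}{S_j^2}\Big]+o(1)\\&\le\mathbb E\Big[\frac{\chi^j}{2S_j}\Big(\frac{\tau^jN^2}{S_j^2}+\frac{Y'(N)^2}{\tau^j}\Big)\Big]+o(1)=\mathbb E\Big[\chi\frac\tau S\Big]+o(1).\end{aligned}$$

The last equality uses that $N^2$ has conditional mean $S_j^2$ and that the average of $\hat r_j^2$ over $j$ is $\tau^2$. Since $f$ is arbitrary, $\kappa S\le\tau$ holds $\nu$-almost everywhere on $\{\kappa>0\}$.

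*Conclusion.* By (20) and Step 5,

$$\limsup_p\ q^{-1}\,\mathbb E\big[\chi\,\big(H(\hat z)-\mathcal P(\pi)\big)\big]\le0.\tag{22}$$

By Step 3, the support of $\nu$ contains a point $\pi_0=(R_0,\tau_0,\kappa_0)$ with $\tau_0>0$ and $0<\kappa_0\le1$. Given $c_*>0$, choose $f$ with $f(\pi_0)>0$, and with support so small that $|R-R_0|\le c_*$ and $|\mathcal P(\pi)-\mathcal P(\pi_0)|\le c_*q/2$ on it.

Suppose that the event of the proposition, taken at $\pi_0$, had vanishing probability. Since $(H(\hat z)-\mathcal P(\pi))/q$ is bounded on $\{\chi>0\}$, the left side of (22) would be at least $\frac12c_*\int f\,d\nu>0$. This contradiction completes the proof. □
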